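\documentclass[a4paper, 11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage{subcaption}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\tasks}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}

\title{The Fair Periodic Assignment Problem via Euler Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We consider the assignment of $n$ periodic tasks, each of positive duration less than the common period, to identical workers who all follow one cyclic roster. Van Lieshout and van Rossum showed that the minimum number of workers equals the peak load $L$ if the so-called idle interval graph is connected, that it equals $L+1$ otherwise, and that an optimal roster can be found in $\bigO(n\log n)$ time. We give a short proof of this theorem. We add waiting arcs until the load is constant, and read the roster off an Euler tour. One lemma handles both $L$ and $L+1$ workers, with no initial assignment and no exchange argument. The same lemma yields an algorithm that is linear after sorting, as well as the known guarantee for the Nearest Neighbor heuristic. Finally, we recover the fact that fairness in the long-run average requires just as many workers.
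\end{abstract}

\section{Introduction}

Crews in rail and bus transport often work from a cyclic roster: everyone runs through the same list of duties, each starting in a different week. Such a roster is fair by construction, but may need more staff than a schedule in which different groups keep to different duties. Van Lieshout and van Rossum \cite{vLvR} determined exactly when this happens, and showed that the difference never exceeds one worker.

In this paper, we derive their result from a simple count. Once the number of workers is fixed, we know how many of them are waiting at each moment, even though we do not yet know the roster. Recording both work and waiting as arcs gives a graph whose Euler tours are fair rosters.

\subsection{Problem Description}

We use the model of \cite{vLvR}. Time is a circle of length $T$, and $[x]_T\in[0,T)$ is the remainder of $x$ modulo $T$. We are given a set $\tasks$ of $n\geq 1$ tasks. Task $i$ occupies the open interval $(a_i,b_i)$ that runs forward along the circle from $a_i$ to $b_i$, where $a_i,b_i\in[0,T)$. As is implicit in \cite{vLvR}, tasks are nonempty, i.e., $a_i\neq b_i$. The duration of task $i$ and the \emph{transition time} from task $i$ to task $j$ are
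\[
c(i):=[b_i-a_i]_T \qquad\text{and}\qquad c_{ij}:=[a_j-b_i]_T .
\]
The transition $(i,j)$ occupies the closed interval from $b_i$ to $a_j$, of length $c_{ij}$.

\begin{definition}
A \emph{periodic assignment} is a set of transitions $\M\subseteq\tasks\times\tasks$ that gives each task one successor and one predecessor. Its number of workers is
\[
w(\M):=\frac1T\Big(\sum_{i\in\tasks}c(i)+\sum_{(i,j)\in\M}c_{ij}\Big).
\]
The \emph{Periodic Assignment Problem (PAP)} asks for a periodic assignment minimizing $w(\M)$.
\end{definition}

A periodic assignment splits the tasks into cycles, and workers on different cycles have no task in common. Fairness rules this out.

\begin{definition}
A periodic assignment is \emph{fair} if it has only one cycle. The \emph{Fair Periodic Assignment Problem (FPAP)} asks for a fair periodic assignment minimizing $w(\M)$.
\end{definition}

Finally, $\tasks(t)$ counts the tasks whose interval contains $t$, and $L:=\max_t\tasks(t)$ is the \emph{load} of the instance. All graphs below are directed multigraphs, and connectivity always means weak connectivity.

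\subsection{Background and Related Literature}

Orlin \cite{orlin} treats periodic assignment through Dilworth's theorem, from which it follows that $L$ workers suffice for the PAP. The theorem on the FPAP that we reprove is \cite[Theorems 11 and 12]{vLvR}. The proof there first characterizes the optimal solutions of the PAP by an uncrossing argument. It then shows that connectivity forces two cycles of an unfair optimum to have overlapping transitions, and exchanges these transitions, in the manner of the subtour patching of Gilmore and Gomory \cite{GG}. The bound $L+1$ comes from an analysis of Nearest Neighbor. A remark in \cite{vLvR} derives it again by adding one ring of artificial tasks, and our construction contains such a ring as well.

Gachet and Meunier \cite{GM} study \emph{balanced} assignments, which are fair only in the long-run average. They prove that a balanced assignment for $q$ workers can be replaced by one that repeats every $q$ periods. Their proof also merges cycles. It uses fictitious tasks and an Eulerian graph, but the arcs of that graph are drawn from a family of feasible assignments.

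Circular transition times appeared earlier in drum scheduling \cite{fuller} and wallpaper cutting \cite{garfinkel}. In particular, Stone and Fuller \cite{SF} showed that the Nearest Neighbor rule loses less than one revolution of a drum.

The device of adding arcs to equalize degrees and then taking an Euler tour is classical, and we claim no credit for it. Its closest use is by Atallah and Kosaraju \cite{AK}, for a crane on a circular track; see also \cite{frederickson,CSX}. As the crane moves in both directions, those works need a comparison of different circulations and a minimum spanning tree computation. Euler tours also underlie aircraft rotation planning \cite{CJNZ}.

\subsection{Main Contributions}

Our contribution lies in the proofs; the results themselves are those of \cite{vLvR}. First, we obtain the optimal value of the FPAP (Theorem~\ref{thm:main}) from two short counts and Euler's theorem, whose proof we include. The characterization of optimal assignments, the overlap lemma and the exchange step all disappear. Second, we obtain the $\bigO(n\log n)$ bound (Theorem~\ref{thm:algo}) by computing one Euler tour on at most $4n$ arcs. This replaces the combination of a matching algorithm, a patching algorithm and Nearest Neighbor. Third, we deduce the Nearest Neighbor guarantee and the equivalence of fair and balanced assignments, neither of which is needed for the first two results.

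\section{Periodic Assignment}
\label{sec:periodic}

In this section, we bound the number of workers from below, and show how to build assignments from Euler tours.

Call the start and end times of tasks \emph{events}. Let $t_1,\dots,t_m$ be the distinct events in cyclic order, with indices taken modulo $m$, so that $2\le m\le 2n$. \emph{Segment} $p$ is the open interval $(t_p,t_{p+1})$, and its load $\ell_p$ is the number of tasks covering it. Because tasks are open intervals, the value of $\tasks(t)$ at an event is smaller than the load of one of the two adjacent segments. Hence $L=\max_p\ell_p$, and $\tasks(t)<L$ at every event.

\begin{observation}\label{obs:count}
For every periodic assignment $\M$, exactly $w(\M)-\ell_p$ transitions cover segment $p$. In particular, $w(\M)$ is an integer and $w(\M)\geq L$.
\end{observation}
\begin{proof}
Each cycle of $\M$ makes a whole number of turns around the circle, and together the cycles make $w(\M)$ turns. They thus pass segment $p$ exactly $w(\M)$ times, and $\ell_p$ of these passes are tasks.
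\end{proof}

Conversely, we can supply the waiting time first and look for the assignment afterwards. An arc $(s,t)$ between distinct events stands for the interval running forward from $s$ to $t$, and has duration $[t-s]_T$.

\begin{definition}
A \emph{$q$-padding} is a graph on the events that consists of a \emph{task arc} $(a_i,b_i)$ for each $i\in\tasks$ and any number of \emph{waiting arcs}, such that every segment is covered by exactly $q$ arcs. For an integer $q\geq L$, let $\N_q$ be the $q$-padding with $q-\ell_p$ waiting arcs $(t_p,t_{p+1})$ for each $p$.
\end{definition}

Recall Euler's theorem: a connected graph in which every node has equal in-degree and out-degree has an \emph{Euler tour}, i.e., a closed walk using each arc once. Indeed, take a longest walk without repeated arcs. It is closed, as otherwise an unused arc leaves its last node. If it missed an arc, it would miss one incident with a node that it visits, and we could start the walk at that node and extend it at one end. Hierholzer's method \cite{hierholzer} finds a tour in linear time.

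\begin{lemma}\label{lem:pad}
Every component of a $q$-padding has an Euler tour. For any choice of these tours, listing the tasks along them gives a periodic assignment with at most $q$ workers and one cycle per component.
\end{lemma}
\begin{proof}
Suppose that $k$ arcs contain event $t$ in their interior. Of the $q$ arcs covering the segment before $t$, the other $q-k$ are those that enter $t$. Likewise, $q-k$ arcs leave $t$. So each component has an Euler tour. Each tour contains a task, since every node is an endpoint of one.

Let $\M$ consist of the pairs $(i,j)$ such that $j$ is the next task after $i$ on a tour. The waiting arcs between them lead from $b_i$ to $a_j$. Their total duration is nonnegative and congruent to $a_j-b_i$ modulo $T$, and is therefore at least $c_{ij}$. Hence $T\,w(\M)$ is at most the total duration of all arcs, which is $qT$.
\end{proof}

Applied to $\N_L$, the lemma shows that the optimal value of the PAP is $L$.

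\section{Fair Periodic Assignment}

By Lemma~\ref{lem:pad}, a connected padding yields a fair assignment. We first use this to determine the optimal value of the FPAP. We then turn the argument into an algorithm, and close with Nearest Neighbor.

\subsection{Theory}

The set of times with $\tasks(t)<L$ consists of all events and all segments with $\ell_p<L$. Its components are closed intervals, possibly single points, that begin and end at events.

\begin{definition}[\cite{vLvR}]
The components of $\{t:\tasks(t)<L\}$ are the \emph{idle intervals}. They are the nodes of the \emph{idle interval graph} $\HH$, in which each task $i$ is an arc from the idle interval containing $a_i$ to the one containing $b_i$.
\end{definition}

\begin{theorem}\label{thm:main}
The minimum number of workers in a fair periodic assignment is $L$ if $\HH$ is connected, and $L+1$ otherwise.
\end{theorem}
\begin{proof}
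The graph $\N_{L+1}$ has a waiting arc on every segment, so it is connected. By Lemma~\ref{lem:pad} and Observation~\ref{obs:count}, the minimum is $L$ or $L+1$.

The graph $\N_L$ has waiting arcs on exactly the segments that lie in idle intervals, so contracting its waiting arcs gives $\HH$. If $\HH$ is connected, then so is $\N_L$, and Lemma~\ref{lem:pad} gives a fair assignment with $L$ workers.

Conversely, let $\M$ be fair with $w(\M)=L$. By Observation~\ref{obs:count}, no transition covers a segment of load $L$. Each task thus ends in the idle interval in which its successor starts. The tasks, in the order of $\M$, form a closed walk through all arcs and hence all nodes of $\HH$, so $\HH$ is connected.
\end{proof}

Figure~\ref{fig:example} shows two instances with $T=4$ and $L=2$, modeled on those of \cite{vLvR}. In instance \textsc{A}, every segment has load two and $\N_2$ has two components, so a fair assignment needs three workers. Instance \textsc{B} shortens task $I_4$ from $(1,3)$ to $(1,2)$. Now $\N_2$ has a waiting arc and is connected. Its Euler tour gives the fair assignment $I_1\to I_3\to I_4\to I_2\to I_1$ with two workers.

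\begin{figure}[htbp]
\begin{subfigure}[b]{0.45\textwidth}
\centering
\begin{tikzpicture}
\node[draw, circle] (n0) at (0,2.4) {$0$};
\node[draw, circle] (n2) at (3,2.4) {$2$};
\node[draw, circle] (n1) at (0,0) {$1$};
\node[draw, circle] (n3) at (3,0) {$3$};
\draw[->] (n0) to[bend left=15] node[above] {$I_1$} (n2);
\draw[->] (n2) to[bend left=15] node[below] {$I_2$} (n0);
\draw[->] (n3) to[bend left=15] node[below] {$I_3$} (n1);
\draw[->] (n1) to[bend left=15] node[above] {$I_4$} (n3);
\end{tikzpicture}
\caption{Instance \textsc{A}}
\end{subfigure}
\hfill
\begin{subfigure}[b]{0.45\textwidth}
\centering
\begin{tikzpicture}
\node[draw, circle] (n0) at (0,2.4) {$0$};
\node[draw, circle] (n2) at (3,2.4) {$2$};
\node[draw, circle] (n1) at (0,0) {$1$};
\node[draw, circle] (n3) at (3,0) {$3$};
\draw[->] (n0) to[bend left=15] node[above] {$I_1$} (n2);
\draw[->] (n2) to[bend left=15] node[below] {$I_2$} (n0);
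\draw[->] (n3) to[bend left=15] node[below] {$I_3$} (n1);
\draw[->] (n1) to node[below right] {$I_4$} (n2);
\draw[->, dashed] (n2) to (n3);
\end{tikzpicture}
\caption{Instance \textsc{B}}
\end{subfigure}
\caption{The padding $\N_2$ of two instances. Nodes are events, and the waiting arc is dashed.}
\label{fig:example}
\end{figure}

The \emph{price of fairness} is the relative increase of the optimal value from the PAP to the FPAP.

\begin{corollary}
The price of fairness is at most $1/L$, and this bound is attained for every $L\geq2$.
\end{corollary}
\begin{proof}
The bound follows from Theorem~\ref{thm:main}. For tightness, take $T=2L$ and let one task of duration $L$ start at each of $0,\dots,2L-1$. All segments have load $L$, so the idle intervals are single events, and $\HH$ has the $L$ components $\{k,k+L\}$ with $0\le k<L$.
\end{proof}

\subsection{Algorithm}

The padding $\N_q$ can have quadratically many arcs. Only one waiting arc per segment matters for connectivity, however, and Lemma~\ref{lem:pad} allows the other waiting arcs to span many segments. Algorithm~\ref{alg:tour}, which we call \textsc{Pad-and-Tour}, creates these long arcs with a stack.

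\begin{algorithm}
\caption{\textsc{Pad-and-Tour}}
\label{alg:tour}
\begin{algorithmic}[1]
\STATE Sort the events, compute the loads, and rotate the indices so that $\ell_m=L$
\STATE Set $q\gets L$ if $\HH$ is connected, and $q\gets L+1$ otherwise
\STATE Let $\N$ have all task arcs, and one waiting arc $(t_p,t_{p+1})$ for each $p$ with $\ell_p<q$
\STATE Let $Q$ be an empty stack
\FOR{$p=1,\dots,m$}
  \STATE $d_p\gets\max\{q-\ell_p-1,\,0\}$
  \STATE While $|Q|<d_p$, push $t_p$ onto $Q$
  \STATE While $|Q|>d_p$, pop an event $s$ from $Q$ and add a waiting arc $(s,t_p)$ to $\N$
\ENDFOR
\STATE \textbf{return} the tasks in the cyclic order of an Euler tour of $\N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
\textsc{Pad-and-Tour} solves the FPAP in $\bigO(n\log n)$ time. Apart from sorting the events, it takes $\bigO(n)$ time.
\end{theorem}
\begin{proof}
Consider the running time first. After sorting, the loads and $\HH$ are found by sweeping over the events, and connectivity is tested by a graph search. Note that $d_0=d_m=0$, since $q\le L+1$. Iteration $p$ makes $\max\{d_p-d_{p-1},0\}$ pushes. This is at most $\max\{\ell_{p-1}-\ell_p,0\}$, and thus at most the number of tasks ending at $t_p$. There are therefore at most $n$ pushes in total, and $\N$ has at most $n+m+n\le4n$ arcs. All steps after sorting take linear time.

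For correctness, note that Line~3 covers segment $p$ exactly $q-d_p$ times. As $d_m=0$, every stack entry is eventually turned into an arc. This arc covers segment $p$ precisely if the entry is on the stack after iteration $p$, and there are $d_p$ such entries. So the final graph $\N$ is a $q$-padding. It is connected, because Line~3 produces the connected graph $\N_q$ up to parallel arcs. By Lemma~\ref{lem:pad}, the output is fair and has at most $q$ workers, which is optimal by Theorem~\ref{thm:main}.
\end{proof}

Setting $q=L$ in Line~2 and touring every component of $\N$ solves the PAP within the same time.

\subsection{Nearest Neighbor}

The \textsc{Nearest Neighbor} heuristic begins with some task $u$, keeps moving to an unvisited task with the smallest transition time, and finally returns to $u$. It turns out to trace an Euler tour of $\N_{L+1}$. The proof is an instance of the last-exit argument for Euler tours \cite{AEdB}.

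\begin{theorem}
For any initial task and any tie-breaking, \textsc{Nearest Neighbor} uses at most $L+1$ workers.
\end{theorem}
\begin{proof}
Walk through $\N_{L+1}$, beginning with task arc $u$. At each node, take an unused task arc if possible and an unused waiting arc otherwise, and stop when neither exists. The walk never waits past the start of an unvisited task, so it follows \textsc{Nearest Neighbor} if we break ties in the same way. By Lemma~\ref{lem:pad}, it suffices to show that the walk is an Euler tour.

Call a node \emph{exhausted} if the walk uses all arcs leaving it. Since in-degrees equal out-degrees, the walk stops at $a_u$, which is thus exhausted. Being closed, the walk also uses all arcs entering an exhausted node. So if $t_{p+1}$ is exhausted, all waiting arcs leaving $t_p$ are used. There is at least one of these, and task arcs have priority, so $t_p$ is exhausted too. Going backwards around the circle, we find that every node is exhausted.
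\end{proof}

\section{Fair versus Balanced Assignments}

We now allow schedules that do not repeat. For $r\in\mathbb{Z}_{\geq0}$, occurrence $r$ of task $i$ is the real interval $(a_i+rT,\ a_i+c(i)+rT)$. An \emph{assignment} for $q$ workers gives each occurrence to one worker, such that the occurrences of each worker are disjoint. Following \cite{GM}, it is \emph{balanced} if, for every task and every worker, the fraction of the first $R$ occurrences of the task given to that worker tends to $1/q$ as $R\to\infty$.

\begin{theorem}\label{thm:balanced}
A balanced assignment for $q$ workers exists if and only if there is a fair periodic assignment with at most $q$ workers. In particular, one exists for $L$ workers if and only if $\HH$ is connected.
\end{theorem}
\begin{proof}
Let $\M$ be fair with $w(\M)\le q$. Lengthen one transition by $(q-w(\M))T$, so that the cycle lasts $qT$. Repeating the cycle in both directions gives disjoint occurrences, which for task $i$ are those with $r\equiv r_i \pmod q$, for some integer $r_i$. Give worker $k\in\{1,\dots,q\}$ the occurrences with $r\equiv r_i+k\pmod q$. This is the same schedule shifted by $kT$, so we obtain a balanced assignment.

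Conversely, take a balanced assignment for $q$ workers. At any time $t\geq T$, exactly $\tasks([t]_T)$ occurrences are in progress, so $q\geq L$. If $q\geq L+1$, we are done by Theorem~\ref{thm:main}. If $q=L$, a worker can be free at a time $t\geq T$ only if $[t]_T$ lies in an idle interval. The tasks that one fixed worker starts after time $T$ thus form a walk in $\HH$. By balancedness, this walk contains every arc. Hence $\HH$ is connected, and Theorem~\ref{thm:main} applies again.
\end{proof}

In \cite{vLvR}, the case $q=L$ is phrased in terms of the infinite graph obtained by unrolling $\HH$ over time. We state it for $\HH$ itself, because periodic unrolling need not preserve connectivity. For $T=3$ and tasks $(0,2)$, $(1,0)$ and $(2,1)$, the graph $\HH$ is a directed triangle, whereas the unrolled arcs $(t,t+2)$ keep even and odd times apart.

\end{document}
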